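# Feeding a Sketch Its Own Output: Repeated Squaring with Complex Phases Is an Oblivious Subspace Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Woodruff, Yu and Zhang sketch $x^{\otimes q}$ by repeated squaring, using one matrix $T$ and one tensor sketch $S$ that is applied to its own output. Their guarantee covers only the span of $n$ tensor powers. We replace their random signs by complex phases and give each row a phase as well. The two matrices then form an oblivious embedding for arbitrary $k$-dimensional subspaces of order-$q$ tensors, at width $\widetilde O(\epsilon^{-2}q^2k+q^3)$. Here $k$ may also be a statistical dimension. With an independent $S$ for each squaring, width $\widetilde O(\epsilon^{-2}q(q+k)+q^3)$ suffices. In large ambient dimension, width $\Omega(\epsilon^{-2}q(q+k))$ is necessary for any linear sketch that starts by applying one matrix to every mode.

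## 1. Introduction

Kernel methods work with an $n\times n$ matrix of similarities between points $x_1,\dots,x_n\in\mathbb R^d$. Forming it directly costs $O(n^2d)$ time. When the data are dense and $d$ is large, one would rather read them in time close to $nd$ and work with short feature vectors afterwards. The basic case is the polynomial kernel $\langle x,y\rangle^q$, since Taylor expansion reduces many other kernels to it.

Song, Woodruff, Yu and Zhang [10] obtain such a running time by reusing randomness. They compute $z=Tx$ and then repeat $z\leftarrow S(z\otimes z)$ with the same $S$ each time. They present this as a trade: the method is faster than a tree of independent sketches, but its guarantee is weaker.

We ask whether the guarantee has to be weaker. There are two obstacles. First, one real matrix applied to two modes badly distorts some tensors. Second, from the second squaring onward the input of $S$ depends on $S$, so guarantees for a fixed subspace no longer apply. We overcome both for a version of the sketch with complex phases, at the cost of an additive $\widetilde O(q^3)$ in the width.

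## 2. Main Problem

For $X\in\mathbb R^{d\times n}$, let $X^{\otimes q}$ be the matrix with columns $x_i^{\otimes q}$. The polynomial kernel matrix is $K=(X^{\otimes q})^\top X^{\otimes q}$. Its statistical dimension is $s_\lambda(K)=\mathrm{tr}[K(K+\lambda I)^{-1}]$, with $s_0(K)=\mathrm{rank}\,K$. We write $A\approx_\epsilon B$ for $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$.

The strong guarantee we want is the following, taken from [1].

**Definition 1.** Let $1\le k\le n$. A matrix $U$ is *$k$-bounded* if $\|U\|\le1$ and $\|U\|_F^2\le k$. A random linear map $\Pi$ has the *$(\epsilon,\delta,k,n)$-spectral property* if every fixed $k$-bounded $U$ with $n$ columns satisfies
$$\Pr\big[\|U^*\Pi^*\Pi U-U^*U\|>\epsilon\big]\le\delta .$$

Taking $U$ with orthonormal columns gives an oblivious subspace embedding. The property also gives regularized spectral approximation and approximate matrix products.

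**Goal:** prove the spectral property on all of $(\mathbb C^d)^{\otimes q}$ for a sketch that is applied to $x^{\otimes q}$ by repeated squaring.

Throughout, $\epsilon,\delta\in(0,1/2]$, and $C,c>0$ denote absolute constants. The notation $\widetilde O$ hides powers of $\log(ndq/\epsilon\delta)$. Time counts arithmetic operations.

## 3. Prior Works

Ahle et al. [1] introduced TensorSRHT and the tree of independent sketches. They obtain width $\widetilde O(\epsilon^{-2}q^4s_\lambda)$ and time $\widetilde O(\epsilon^{-2}q^5(ns_\lambda+\mathrm{nnz}(X)))$. The closest work to ours is [10], which states width $\widetilde O(\epsilon^{-2}q^2n)$ and time $\widetilde O(nd+\epsilon^{-2}n^2q^2)$ for the column span of $X^{\otimes q}$. We know of no earlier analysis that accounts for the dependence between a reused TensorSRHT and its input.

Woodruff and Zandieh [13] show that identical real sketches fail on general tensors. They turn to data-dependent sampling, in time $\widetilde O(nd+\mathrm{poly}(q/\epsilon)\,n(s_\lambda^2+\sqrt{\|K\|/\lambda}))$.

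Tensor train sketches [5] reach dimension $O(\epsilon^{-2}qk)$ at constant failure probability, using dense independent cores. The bounds for Khatri–Rao sketches [2] are nearly linear in $k$ but exponential in $q$. Complex entries are used in [12, 9] to lower the variance of independent sketches. A single Gaussian matrix is used in [6] to reduce the number of variables of a low-degree polynomial.

## 4. Our Result

We first recall the algorithm of [10]. It is a complete binary tree with $T$ at each of the $q$ leaves and $S$ at each internal node. On input $x^{\otimes q}$, all nodes of a level hold the same vector, so one node per level is computed.

With real signs, the leaf layer already fails on general tensors, as observed in [13]. The matrix $T^\top T$ has trace $d$ and rank at most $s$. Hence $T\otimes T$ sends the unit tensor $d^{-1/2}\sum_ie_i\otimes e_i$ to one of squared norm $\|TT^\top\|_F^2/d\ge d/s$. We therefore use phases.

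**Definition 2.** Let $d$, $s$ and $q=2^\ell$ be powers of two. Index coordinates by vectors over $\mathbb F_2$, and put $\chi_a(u)=(-1)^{a\cdot u}$. Define $T\in\mathbb C^{s\times d}$ and $S\in\mathbb C^{s\times s^2}$ by
$$T[\rho,i]=\frac{\omega'_\rho\,\tau(i)\,\chi_{a'_\rho}(i)}{\sqrt s},\qquad S[\rho,(u,u')]=\frac{\omega_\rho\,\sigma_1(u)\,\sigma_2(u')\,\chi_{a_\rho}(u)\,\chi_{b_\rho}(u')}{\sqrt s}.$$
The entries of $\omega,\omega',\tau,\sigma_1,\sigma_2$ are uniform on the unit circle. The frequencies $a_\rho,b_\rho,a'_\rho$ are uniform, and all variables are independent. The *squaring sketch of width $s$* is
$$\Pi=S_\ell\,S_{\ell-1}^{\otimes2}\cdots S_1^{\otimes q/2}\,T^{\otimes q}.$$
It is *fully tied* if $S_1=\dots=S_\ell=S$. It is *levelwise* if the $S_l$ are independent copies of $S$.

On an input $x^{\otimes j}\otimes e^{\otimes(q-j)}$, each level holds at most three distinct vectors. Fast Hadamard transforms therefore apply $\Pi$ in time $O(d\log d+s\log s\log 2q)$. As in [1], other degrees are handled by padding with a fixed unit vector $e$, and other values of $d$ by padding with zeros.

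Put $L=\ln(2ndqs/\epsilon\delta)$. Our main theorem concerns one $T$ and one $S$.

**Theorem 3.** *If $s\ge C(L^5\epsilon^{-2}q^2k+L^3q^3)$, the fully tied sketch has the $(\epsilon,\delta,k,n)$-spectral property.*

Drawing $\log_2q$ independent matrices saves a factor of $q$ on the term in $k$.

**Theorem 4.** *If $s\ge C(L^{12}\epsilon^{-2}q(q+k)+q^3)$, the levelwise sketch has the $(\epsilon,\delta,k,n)$-spectral property.*

The first term is forced by sharing the leaf matrix, whatever linear map follows it.

**Theorem 5.** *Let $q\ge1$ and $1\le k<d$ be integers. Let $\Pi=A\,G^{\otimes q}$, where $A$ and $G\in\mathbb C^{s\times d}$ have any joint distribution. If $\Pi$ has the $(\epsilon,1/10,k,k)$-spectral property, then $s\ge c\min\{d,\epsilon^{-2}q(q+k)\}$.*

Thus Theorem 4 is optimal up to logarithms among such sketches when $k\ge\epsilon^2q^2$ and $d$ is large. We do not know whether the $q^3$ terms are needed, or whether the fully tied sketch attains the width of Theorem 4. We also do not settle the fully tied sketch with real signs on inputs $X^{\otimes q}$.

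The proof of Theorem 3 has two ingredients. Moments of $\Pi^*\Pi$ count pairs of labelings of a forest, and this count controls everything except one leading error term per node. For that term, we delete a random set of rows of $S$ from the subtree below the node, which makes those rows available as fresh samples. We then extrapolate the deletion probability to zero. Decoupling by a random subset goes back to [3].

## 5. Applications

**Polynomial kernels.** The number of points in the width can be replaced by the statistical dimension.

**Theorem 6.** *Let $X\in\mathbb R^{d\times n}$ have degree-$q$ kernel matrix $K$, and let $\lambda\ge0$. Given $k\in[1,n]$ with $k\ge s_\lambda(K)$, an oblivious algorithm computes a real matrix $Z$ in time*
$$\widetilde O\big(nd+\epsilon^{-2}nq(q+k)+nq^3\big)$$
*such that $Z^\top Z+\lambda I\approx_\epsilon K+\lambda I$ with probability $1-\delta$.*

*Proof.* Apply Theorem 4 to the $k$-bounded matrix $X^{\otimes q}(K+\lambda I)^{-1/2}$, using the pseudoinverse if $\lambda=0$. Let $Z$ stack the real and imaginary parts of $\Pi X^{\otimes q}$. Then $\|Zy\|=\|\Pi X^{\otimes q}y\|$ for real $y$. ∎

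Even for $\lambda=0$ and $k=n$, the time is $\widetilde O(nd+\epsilon^{-2}n^2q)$ when $q\le\sqrt n$. This removes a factor of $q$ from the second term in [10]. For $q>n/\epsilon^2$, the bound stated there is smaller than ours.

**Gaussian kernels.** Since arbitrary tensors are allowed, one sketch handles all Taylor terms together.

**Theorem 7.** *Suppose $\|x_i\|\le r$ for all $i$, and let $K_{ij}=e^{-\|x_i-x_j\|^2/2}$. Let $\lambda>0$ and $q=\Theta(r^2+\log(2+n/\epsilon\lambda))$. Given $k\in[1,n]$ with $k\ge s_\lambda(K)$, the guarantee of Theorem 6 is achieved in time $\widetilde O(nd+\epsilon^{-2}nq^2(q+k)+nq^4)$.*

*Proof.* Let $e$ be a new coordinate vector, and use the features
$$e^{-\|x\|^2/2}\sum_{j\le q}(j!)^{-1/2}\,x^{\otimes j}\otimes e^{\otimes(q-j)}.$$
Their Gram matrix $K'$ satisfies $K'\preceq K$, so $s_\lambda(K')\le k$. Also
$$\mathrm{tr}(K-K')=\sum_i\Pr[\mathrm{Poisson}(\|x_i\|^2)>q]\le\epsilon\lambda/2.$$
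Argue as in Theorem 6 with error $\epsilon/2$. Each point needs one product $Tx$ and $O(q\log 2q)$ products with the $S_l$. ∎

## 6. Preliminaries for the Proofs

Let $p$ be the least even integer above $4L$. Then $n^{1/p}$, $k^{1/p}$, $d^{1/p}$ and $s^{2/p}$ are all $O(1)$. Write $\|M\|_{L^p}=(\mathbb E\|M\|^p)^{1/p}$, and let $\|\cdot\|_{S_p}$ be the Schatten norm. An operator on some modes acts as the identity on the others. The matrix $U$ is always fixed and $k$-bounded.

Write row $\rho$ of $S$ as $s^{-1/2}\omega_\rho y_\rho$, and put $\xi_\rho=y_\rho^*y_\rho-I$. Then
$$S^*S-I=\frac1s\sum_\rho\xi_\rho$$
is the off-diagonal part of $S^*S$. Given the phases, the $\xi_\rho$ are i.i.d. with mean zero. We use the same notation for $T$.

**Fact 8 (matrix Bernstein [11], integrated).** *Let $Y_1,\dots,Y_m$ be i.i.d. $n\times n$ matrices with $0\preceq Y_i\preceq\phi^2I$ and $\|\mathbb EY_i\|\le\mu$. Then $\|\sum_i(Y_i-\mathbb EY_i)\|_{L^p}\le C(\phi\sqrt{mp\mu}+p\phi^2)$.*

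**Fact 9 (noncommutative Khintchine [4]).** *For independent standard real or complex Gaussians $g_b$,*
$$\mathbb E\Big\|\sum_bg_bM_b\Big\|_{S_{2p}}^{2p}\le(2p)^p\big(\|M_{\rm col}\|_{S_{2p}}^{2p}+\|M_{\rm row}\|_{S_{2p}}^{2p}\big),$$
*where $M_{\rm col}$ and $M_{\rm row}$ stack the $M_b$ vertically and horizontally.*

**Fact 10 (Chebyshev; see [8]).** *A polynomial $f$ of degree at most $m\ge1$, with values in a normed space, satisfies $\|f(0)\|\le3\max_{1/(4m^2)\le\theta\le1}\|f(\theta)\|$.*

For real polynomials, the Chebyshev bound gives the factor $\big(\frac{2m+1}{2m-1}\big)^m\le3$. The general case follows by applying a norming functional.

Finally, for a random Hermitian $M$ and even $m$,
$$\mathbb E\|U^*MU\|_F^m\le k^m\,\|\mathbb EM^{\otimes m}\|.\tag{1}$$
Indeed, $\|U^*MU\|_F^m=\mathrm{tr}[M^{\otimes m}U^{\otimes m}P(U^*)^{\otimes m}]$ for a permutation $P$ of the tensor factors. The matrix $U^{\otimes m}P(U^*)^{\otimes m}$ has trace norm at most $k^m$. In the proofs, tensor powers of matrices are Kronecker powers.

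## 7. Counting Labelings of a Forest

Consider a forest of complete binary trees with $N$ nodes in total. A *labeling* $r$ gives each node $v$ a row index $r_v\in[s]$. A *configuration* $\alpha$ is a labeling together with a letter in $[d]$ at each leaf. We use the following terms.

- The *key* of a node is its label together with its type, leaf or internal.
- The *content* of a leaf is its letter. The content of an internal node is the ordered pair of its children's labels.
- The *excess* $\nu(r)$ is $N$ minus the number of distinct keys. At most $2\nu$ nodes have a repeated key.

The weight $w(\alpha)$ is the product of $T[r_v,\text{content}]$ over leaves and $S[r_v,\text{content}]$ over internal nodes. An entry of the fully tied sketch is the sum of the weights with given letters and root label.

Call $\alpha,\alpha'$ *compatible* if they have the same root labels and $\mathbb E[\overline{w(\alpha')}w(\alpha)]\ne0$.

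**Lemma 11.** *For a compatible pair, this expectation equals $s^{-N}$. Each key has the same multiplicity in both configurations, and a key of multiplicity one has the same content in both. A configuration of excess $\nu$ is compatible with at most $(2\nu)^{2\nu}$ configurations, where $0^0=1$.*

*Proof.* Average separately over the row phases, the frequencies, and $\tau,\sigma_1,\sigma_2$. The expectation is $s^{-N}$ if the following hold, and zero otherwise.

1. Each key occurs equally often in $\alpha$ and $\alpha'$.
2. For each key, the contents of its nodes have the same sum over $\mathbb F_2$.
3. The multisets of letters agree, as do those of left-child labels and those of right-child labels.

By 1 and 2, a unique key has the same content in both configurations. Cancel these contents in 3. Each coordinate of the content at a repeated-key node of $\alpha'$ must then occur at a repeated-key node of $\alpha$. This leaves at most $(2\nu)^2$ possible contents for such a node.

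Now reveal $\alpha'$ from the roots downward in a fixed order. On reaching a node we know its key, from its parent's content or from the root labels. If this is the last occurrence of the key, which we can tell by 1, then 2 determines the content. Exactly $\nu$ occurrences are not last. ∎

Let $\mathcal P$ be a symmetric set of pairs of configurations with equal root labels. Define the Hermitian matrix
$$M_{\mathcal P}[\mathbf i',\mathbf i]=\sum\overline{w(\alpha')}\,w(\alpha),$$
summing over $(\alpha,\alpha')\in\mathcal P$ with letters $\mathbf i,\mathbf i'$. A tensor product of such matrices has the same form on the union of the forests.

Suppose every compatible pair in $\mathcal P$ has the labeling of $\alpha$ in a set $\mathcal R$. The norm of a symmetric matrix is at most its largest absolute column sum. So for a uniform labeling $r$,
$$\|\mathbb EM_{\mathcal P}\|\le\mathbb E_r\big[(2\nu)^{2\nu}\mathbf 1_{r\in\mathcal R}\big].\tag{2}$$

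By choosing which nodes repeat an earlier key, we get $\Pr[\nu=j]\le(N^2/s)^j/j!$. If $s\ge256N^3$, then for $m\ge0$,
$$\sum_{j=m}^N(4j)^{2j}\frac{(N^2/s)^j}{j!}\le\sum_{j=m}^N\Big(\frac{44jN^2}{s}\Big)^j\le2\Big(\frac{44mN^2}{s}\Big)^m,\tag{3}$$
because consecutive terms of the middle sum have ratio at most $1/2$.

## 8. Proof of Theorem 3

For a node $v$, let $n_v$ be the size of its subtree, let $\Pi_v$ be the sketch computed by that subtree, and put $M_v=\Pi_v^*\Pi_v$. Note that
$$\sum_vn_v\le2q\log_2(2q),\qquad\sum_vn_v^2\le8q^2.\tag{4}$$
Every forest below has at most $2pq$ nodes, so (3) applies.

For a leaf, put $D_v=M_v-I$. For an internal node with children $v_1,v_2$, put $D_v=M_v-M_{v_1}\otimes M_{v_2}$. In both cases $D_v=M_{\mathcal P}$, where $\mathcal P$ consists of the pairs whose contents differ at the root $v$.

An *antichain* is a set of nodes with disjoint subtrees. For an antichain $B$, put $M_B=\prod_{v\in B}M_v$. Unrolling the definitions gives
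$$M_B=\sum_A\prod_{v\in A}D_v,\tag{5}$$
where $A$ ranges over antichains inside the subtrees of $B$. We will bound the finite quantity
$$\beta=\max_B\|U^*(M_B-I)U\|_{L^p}.$$

**Lemma 12.** *The sum $R$ of the terms with $|A|\ge2$ in (5) satisfies $\|U^*RU\|_{L^p}\le Ckp^3q^2/s$.*

*Proof.* A term of $R^{\otimes p}$ is indexed by an antichain $A$ in $p$ copies of the tree, with $|A|\ge2p$. Apply (2) to the forest of subtrees rooted at $A$. The contents differ at each root, so by Lemma 11 each root has a repeated key.

Extend the labeling uniformly to the $p$ full trees. This can only increase the excess and the set of nodes with repeated keys. That set has size at most $2\nu$ and contains $A$. Hence $\nu\ge p$, and each labeling admits at most $4^\nu$ choices of $A$. By (3),
$$\|\mathbb ER^{\otimes p}\|\le\mathbb E_r\big[(4\nu)^{2\nu}\mathbf 1_{\nu\ge p}\big]\le2(176p^3q^2/s)^p.$$
Now apply (1). ∎

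Split $D_v=D_v'+D_v''$. Here $D_v''$ collects the pairs in which the root key recurs below the root in at least one of the two configurations.

**Lemma 13.** $\|U^*D_v''U\|_{L^p}\le Ckp^3n_v^2/s$.

*Proof.* Take a compatible pair contributing to $(D''_v)^{\otimes p}$. Each root key occurs at a non-root node of $\alpha$ or of $\alpha'$. The root keys and all multiplicities agree, so it occurs at a non-root node of $\alpha$. Thus $\nu\ge p$. Apply (2), (3) and (1) with $N=pn_v$. ∎

The remaining term needs an operator norm argument.

**Lemma 14.** *With $\eta_v=n_v\sqrt{kp^3/s}$, we have $\|U^*D_v'U\|_{L^p}\le C(\eta_v\sqrt{1+\beta}+\eta_v^2)$.*

*Proof.* Suppose $v$ is internal, and put $W=(\Pi_{v_1}\otimes\Pi_{v_2})U$. For $H\subseteq[s]$, let $W_H$ be the same matrix computed with the rows of $S$ in $H$ set to zero. For a leaf, the argument below applies with $W=W_H=U$ and the rows of $T$.

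*Step 1: extrapolation.* Let $H$ contain each row independently with probability $\theta$, and define
$$f(\theta)=\frac1s\sum_\rho\mathbb E_H\big[W_{H\cup\{\rho\}}^*\,\xi_\rho\,W_{H\cup\{\rho\}}\big].$$
Then $f(0)=U^*D_v'U$. Each pair of configurations in $D_v'$ enters $f(\theta)$ with a factor $(1-\theta)^m$, where $m\le2n_v$ counts the distinct labels at its non-root internal nodes. So $f$ is a polynomial of degree at most $2n_v$.

By Fact 10, it suffices to bound $\|f(\theta)\|_{L^p}$ for $\theta\ge1/(16n_v^2)$. For such $\theta$,
$$f(\theta)=\frac1{\theta s}\,\mathbb E_H\sum_{\rho\in H}W_H^*\xi_\rho W_H.\tag{6}$$

*Step 2: the norm of $W_H$.* The matrix $W$ is a polynomial in the $\omega_\rho$ without conjugates. Hence $W_H$ is the average of $W$ over $(\omega_\rho)_{\rho\in H}$. By Jensen's inequality,
$$\|W_H\|_{L^{2p}}^2\le\|W^*W\|_{L^p}\le1+\beta.$$

*Step 3: the largest row.* Fix $H\neq\emptyset$ and $\rho\in H$. Let $\phi_H$ be the maximum of $\|yW_H\|$ over all choices of frequencies for the row $y$. There are at most $d+s^2$ choices. The frequencies of row $\rho$ are uniform and independent of $W_H$ and the phases. Averaging as in Step 2 gives
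$$\mathbb E\phi_H^{2p}\le(d+s^2)\,\mathbb E\|y_\rho W_H\|_F^{2p}\le(d+s^2)\,\mathbb E\|y_\rho W\|_F^{2p}.$$

We have $\|y_\rho W\|_F^2=s\,\mathrm{tr}(U^*M_{\mathcal P}U)$, where $\mathcal P$ consists of all pairs with root label $\rho$. Applying (2) to $p$ copies of the subtree,
$$\mathbb E\|y_\rho W\|_F^{2p}\le k^p\,\mathbb E_r\big[(2\nu)^{2\nu}\mid\text{all }p\text{ roots have label }\rho\big].$$
Under this conditioning, $\nu=p-1+j$ has probability at most $(N^2/s)^j/j!$. Convexity of $t\ln t$ gives $(2\nu)^{2\nu}\le(4p)^{2p}(4j)^{2j}$. By (3) with $m=0$, the conditional expectation is at most $2(4p)^{2p}$. Therefore
$$\|\phi_H\|_{L^{2p}}\le Cp\sqrt k.$$

*Step 4: concentration.* Condition on everything except the frequencies of the rows in $H$. Then $W_H$ and $\phi_H$ are fixed, and Fact 8 applies to $Y_\rho=W_H^*y_\rho^*y_\rho W_H$ with $\mu=\|W_H\|^2$. Removing the conditioning by Cauchy–Schwarz,
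$$\Big\|\sum_{\rho\in H}W_H^*\xi_\rho W_H\Big\|_{L^p}\le C\Big(\sqrt{|H|\,kp^3(1+\beta)}+kp^3\Big).$$
Insert this in (6), and use $\mathbb E_H\sqrt{|H|}\le\sqrt{\theta s}$ and $1/\theta\le16n_v^2$. ∎

*Proof of Theorem 3.* Put $\gamma=kp^3q^2\log_2^2(2q)/s$. Equations (4) and (5), with Lemmas 12–14, give
$$\beta\le C\big(\sqrt{\gamma(1+\beta)}+\gamma\big).$$
The hypothesis makes $\gamma\le c\epsilon^2$ for a small $c$, so $\beta\le\epsilon/3$. Take $B$ to be the root. Markov's inequality bounds the failure probability by $3^{-p}\le\delta$. ∎

## 9. Proof of Theorem 4

The saving comes from the next lemma, in which $\|W\|_F^2$ is not multiplied by the number of modes. Write $(e_b^*)_i$ for contraction of mode $i$ with the basis vector $e_b$.

**Lemma 15.** *Let the columns of $W$ be tensors with at most $q$ distinguished modes of equal dimension, and possibly other modes. Let $W'=[(e_b^*)_iW]_{i,b}$, with block rows indexed by the distinguished modes $i$ and block columns by $b$. Then*
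$$\|W'\|^2\le q\|W\|^2+\|W\|_F^2,\qquad\|W'\|_F^2\le q\|W\|_F^2.$$

*Proof.* The second bound is immediate. For the first, take $z=(z_i)$ with $\sum_i\|z_i\|^2=1$. Let $V_i$ be the matrix whose column $b$ is $z_i$ with $e_b$ inserted in mode $i$. Put $V=\sum_iV_i$. Then
$$\|W'^*z\|^2=\mathrm{tr}(WW^*VV^*).$$

We have $V_i^*V_i=\|z_i\|^2I$. For $i\ne j$,
$$(V_i^*V_j)_{bb'}=\big\langle(e_{b'}^*)_jz_i,\ (e_b^*)_iz_j\big\rangle.$$
This matrix is a product of two matrices with Frobenius norms $\|z_i\|$ and $\|z_j\|$. Thus $V^*V-I$ has trace norm at most $(\sum_i\|z_i\|)^2\le q$.

It follows that $VV^*\preceq I+P$ for some $P\succeq0$ with $\mathrm{tr}P\le q$. Substituting proves the claim. ∎

Let $U$ now have $q$ modes on which $S$ (or $T$) acts, and possibly other modes. Put $\kappa=1+k/q$. For rows $y_1,\dots,y_j$, define
$$Q(y_1,\dots,y_j)=\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{t=1}^j(y_t^*y_t)_{i_t}.$$

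**Lemma 16.** *Let $1\le j\le p$. For any fixed frequencies, possibly repeated, and shared random phases,*
$$\|U^*Q(y_1,\dots,y_j)U\|_{L^p}\le\kappa\,(Cj^3p^2q)^j.$$

*Proof.* We treat $S$. The case of $T$ is the same, with a second factor of dimension one.

*Separating the modes.* Color each mode independently and uniformly from $[j]$, with color classes $J_1,\dots,J_j$. Then $Q$ is $j^j$ times the average of $\prod_t\sum_{i\in J_t}(y_t^*y_t)_i$.

Fix a coloring. Compressing this product by $U$ gives $f(\sigma)^*f(\sigma)$, where $f(\sigma)$ vertically stacks the matrices
$$(y_1)_{i_1}\cdots(y_j)_{i_j}U,\qquad i_t\in J_t.$$
It is a homogeneous holomorphic polynomial of degree $2j$ in $\sigma=(\sigma_1,\sigma_2)$.

*Passing to independent Gaussians.* The function $\|f\|^{2p}$ is subharmonic in each variable. Its circular means are therefore convex in the logarithm of the radius. Let $g$ be a standard complex Gaussian vector. Jensen's inequality in each coordinate, followed by homogeneity, gives
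$$\|f(\sigma)\|_{L^{2p}}\le C^j\|f(g)\|_{L^{2p}}.$$

Write $g=j^{-1/2}\sum_tg^{(t)}$ with independent standard $g^{(t)}$. Let $F$ be the version of $f$ in which $y_t$ uses $g^{(t)}$. The residuals $g^{(t)}-g/\sqrt j$ are independent of $g$, and their joint law is invariant under a common phase. Hence $\mathbb E[F\mid g]=j^{-j}f(g)$, so
$$\|f(g)\|_{L^{2p}}\le j^j\|F\|_{L^{2p}}.$$
The signs $\chi$ can now be absorbed into the Gaussians.

*Bounding the flattenings.* Apply Fact 9 to each of the $2j$ Gaussian vectors in $F$, as in [7]. This gives
$$\|F\|_{L^{2p}}^2\le(Cp)^{2j}\max_{\widehat F}\|\widehat F\|_{S_{2p}}^2.$$
Here $\widehat F$ ranges over the block matrices of coefficients obtained by assigning each Gaussian index to the rows or to the columns.

Each $\widehat F$ arises from $U$ by $j$ applications of Lemma 15. At step $t$, use the modes in $J_t$, and distinguish within each the tensor factor whose indices go to the columns. This factor has dimension one if neither index does. By induction,
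$$\|\widehat F\|_F^2\le q^jk,\qquad\|\widehat F\|^2\le q^j+jq^{j-1}k\le jq^j\kappa.$$
Since $\|\widehat F\|_{S_{2p}}^{2p}\le\|\widehat F\|^{2p-2}\|\widehat F\|_F^2$, we get $\|\widehat F\|_{S_{2p}}^2\le jq^j\kappa\,k^{1/p}$. Collecting the factors proves the lemma. ∎

**Lemma 17.** *Let $G$ be $T$ or $S$, and suppose $s\ge CL^{12}\epsilon^{-2}q(q+k)$. If $G=S$, suppose also that $s\ge Cq^3$. Then $\|U^*((G^*G)^{\otimes q}-I)U\|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Put $E=G^*G-I$ and $E_A=\prod_{i\in A}E_i$, where $E_i$ acts on mode $i$. The error equals $\sum_{j\ge1}X_j$, with $X_j=\sum_{|A|=j}U^*E_AU$. Note that $\kappa q^2=q(q+k)$.

*Order one.* Given the phases, $X_1$ is the centered average of the i.i.d. matrices $U^*Q(y_\rho)U\succeq0$, whose mean is $qU^*U$. By Lemma 16, their largest norm over all frequencies has $L^p$ norm at most $C\kappa p^2q$. Fact 8 gives
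$$\|X_1\|_{L^p}\le C\Big(\sqrt{\kappa p^3q^2/s}+\kappa p^3q/s\Big)\le\epsilon/12.$$

*Orders $2\le j\le p$.* Write $X_j=(j!\,s^j)^{-1}\sum_{\rho\in[s]^j}\Phi(\rho)$, where
$$\Phi(\rho)=\sum_{i_1,\dots,i_j\text{ distinct}}U^*\prod_t(\xi_{\rho_t})_{i_t}\,U.$$
Expand each $\xi=y^*y-I$. Each identity factor contributes at most $q$ choices of mode. So Lemma 16 gives $\|\Phi(\rho)\|_{L^p}\le\kappa(Cp^5q)^j$.

Now expand $\mathbb E\,\mathrm{tr}X_j^p$ over sequences of $jp$ row indices. A sequence in which some index occurs exactly once contributes zero. The others have at most $jp/2$ distinct indices, so there are at most $(Csjp)^{jp/2}$ of them. By Hölder's inequality,
$$\|X_j\|_{L^p}\le\kappa\,(Cp^6q/\sqrt s)^j.$$
These bounds sum to at most $C\kappa p^{12}q^2/s\le\epsilon/12$. By Markov's inequality, $\|\sum_{j\le p}X_j\|\le\epsilon/2$ with probability at least $1-\delta/2$.

*Orders above $p$.* Put $R=\sum_{|A|>p}E_A$. Section 7 applies to a forest of $N=2q$ isolated nodes carrying $G$. If $G=S$, the content of a node is a pair of letters, and the proof of Lemma 11 is unchanged. If $G=T$, the content is one letter, and the count improves to $(2\nu)^\nu$. As in Lemma 12,
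$$\|\mathbb E\,R\otimes R\|\le\begin{cases}\mathbb E_r[(4\nu)^{2\nu}\mathbf 1_{\nu\ge p}]\le2(176pq^2/s)^p,&G=S,\\[2pt]\mathbb E_r[(8\nu)^{\nu}\mathbf 1_{\nu\ge p}]\le\sum_{j\ge p}(88q^2/s)^j,&G=T.\end{cases}$$
Both bounds are at most $2e^{-p}$. By (1), $\mathbb E\|U^*RU\|_F^2\le2k^2e^{-p}\le\epsilon^2\delta/8$. Hence $\|U^*RU\|\le\epsilon/2$ with probability at least $1-\delta/2$. ∎

*Proof of Theorem 4.* The sketch has $\ell+1$ independent layers, each acting on at most $q$ modes. Put $\epsilon'=\epsilon/(4(\ell+1))$ and $\delta'=\delta/(2(\ell+1))$.

Condition on the input $V$ to a layer, and suppose $V/\sqrt2$ is $k$-bounded. Apply Lemma 17, with parameters $\epsilon',\delta'$, to $V/\sqrt2$ and to the normalized vectorization of $V$. The layer then changes $V^*V$ by at most $2\epsilon'$ in norm. It multiplies $\|V\|_F^2$ by at most $1+\epsilon'$.

Starting from $U$, these estimates keep $V/\sqrt2$ $k$-bounded through all layers. The errors sum to at most $\epsilon$, and the failure probabilities sum to at most $\delta$. ∎

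## 10. Proof of Theorem 5

We may assume $s\le d/20$. Choose a uniform unit vector $x\in\mathbb C^d$ and a uniform $(k-1)$-dimensional subspace $\mathcal V\subseteq x^\perp$. For $v\in\mathbb C^d$, put
$$\psi_v=q^{-1/2}\sum_{i=1}^qx^{\otimes(i-1)}\otimes v\otimes x^{\otimes(q-i)}.$$
On $\mathcal V$, the map $v\mapsto\psi_v$ is an isometry with range orthogonal to $x^{\otimes q}$.

Let $U$ be an orthonormal basis of the span of this range and $x^{\otimes q}$. By averaging, we can fix $A$ and $G$ so that $\|U^*\Pi^*\Pi U-I\|\le\epsilon$ with probability at least $0.9$ over $(x,\mathcal V)$. Call this event success. Let $P$ project onto an $s$-dimensional subspace containing the range of $G^*$.

*The term $q^2$.* The variable $B=\|Px\|^2$ has distribution $\mathrm{Beta}(s,d-s)$ and is independent of the direction of $Px$. Given that direction, $\|\Pi x^{\otimes q}\|^2$ is a fixed multiple of $B^q$. Success therefore confines $\ln B$ to an interval of length at most $3\epsilon/q$.

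The density of $\ln B$ at $\ln b$ equals $s\Pr[\mathrm{Bin}(d-1,b)=s]$. By Stirling's formula, this is at most $C\sqrt s$. Hence $0.9\le C\epsilon\sqrt s/q$, so $s\ge c\epsilon^{-2}q^2$.

*The term $qk$.* Suppose $k\ge2$. Define $h$ by $\langle h,v\rangle=\langle\Pi x^{\otimes q},\Pi\psi_v\rangle$. This functional vanishes on $\ker G$, so $h=Ph$. On success,
$$\langle h,x\rangle=\sqrt q\,\|\Pi x^{\otimes q}\|^2\ge\sqrt q/2,$$
and the projection of $h$ onto $\mathcal V$ has norm at most $\epsilon$.

With probability at least $0.9$ we have $B\le10s/d$. Since $|\langle h,x\rangle|^2\le B\|h\|^2$, on both events the component $h^\perp$ of $h$ orthogonal to $x$ satisfies
$$\|h^\perp\|^2\ge|\langle h,x\rangle|^2\Big(\frac d{10s}-1\Big)\ge\frac{qd}{80s}.$$

Given $x$, the vector $h^\perp$ is fixed. The fraction of its squared norm lying in $\mathcal V$ has distribution $\mathrm{Beta}(k-1,d-k)$, so it is at least $ck/d$ with probability $0.9$. All three events hold together with positive probability. This gives $\epsilon^2\ge cqk/s$, which completes the proof. ∎
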